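# Mistake-Bounded Prediction of Secret Truncated Congruential Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a linear congruential generator that reveals only the leading bits of each state, when its modulus, multiplier, increment and seed are all secret. For an $\ell$-bit modulus, Boyar's predictor allows $O(\log \ell)$ bits to be hidden. Stern's 1987 lattice attack tolerates far more truncation, but has remained heuristic. We prove that $O(\sqrt{\ell\log\ell})$ revealed bits per step suffice, for every choice of the secret parameters. Our predictor is deterministic, takes polynomial time per step, and makes polynomially many mistakes on the entire infinite sequence. It also handles higher-order and matrix generators. The proof adapts the volume-doubling method of Ghai, Lee, Singh, Zhang and Zhang. We split the generator into a part that can be computed exactly and a marginally stable linear system, which we predict without identifying it.

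## 1 Introduction

A truncated linear congruential generator with an $\ell$-bit modulus $m$ evolves and reports according to
$$x_{t+1}=(ax_t+c)\bmod m,\qquad y_t=\lfloor x_t/2^{\ell-s}\rfloor .$$
An observer sees the $s$-bit outputs one at a time, knows none of $m,a,c,x_0$, and must guess each output before it appears. Without truncation, polynomially many mistakes suffice [Boy89a, Kra92]. Discarding low-order bits is the classical defence, and whether it works has been studied since the 1980s.

Stern [Ste87] gave a lattice attack for the case where a constant fraction of the bits is revealed. It collects short integer relations among the outputs, treats them as exact relations among the states, and extracts $m$ and $a$ from them. Its correctness has not been proved, and Contini and Shparlinski [CS05] report that their refined analysis is heuristic too. There are two obstacles. A relation that fits the truncated data need not be exact. Moreover, exponentially many outputs may fail to determine the parameters.

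A similar difficulty arises in learning dynamical systems. Ghai, Lee, Singh, Zhang and Zhang [GLSZZ20] predict marginally stable systems under bounded adversarial perturbations, even when identification is impossible. Their main tool is a volume-doubling argument, which expresses each state through earlier states with small coefficients. These coefficients are needed only in the analysis.

We bring this method to congruential generators, treating truncation as the perturbation. Doubling gives a recurrence with coefficients in $\{0,\pm1\}$, which we do not know how to find efficiently. Its existence nevertheless forces the error of every sufficiently accurate relation to be a marginally stable sequence. Inexact relations thus become usable, and we obtain a predictor with no heuristic assumption and no exceptional parameters.

**Paper structure.** Section 2 defines the problem and the algorithm. Section 3 reviews earlier work, Section 4 states the results, and Section 5 outlines the proofs. Appendices A–D prove the main theorem. Appendix E gives a second approach for normalized outputs, and Appendix F lists open questions.

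## 2 Problem setting and algorithm

### 2.1 Truncated linear generators

A *linear generator* consists of a finite abelian group $G$, an endomorphism $A$ of $G$, a seed $g\in G$, and a homomorphism $\chi:G\to\mathbb R/\mathbb Z$. Let $u_t\in[0,1)$ represent $\chi(A^tg)$. The output at *scale* $\omega>0$ is
$$y_t=\lfloor \omega u_t\rfloor,\qquad t=0,1,2,\dots$$
We write $M=|G|$, so that $Mu_t\in\mathbb Z$. A predictor makes a *mistake* whenever its guess differs from $y_t$.

For the generator of Section 1, with $2^{\ell-1}<m\le 2^\ell$, take
$$G=(\mathbb Z/m)^2,\quad A(x,x')=(ax+cx',x'),\quad g=(x_0,1),\quad \chi(x,x')=x/m,\quad \omega=m/2^{\ell-s}.$$
In particular, the scale is secret. Affine recurrences of order $d$, and affine matrix generators of dimension $d$, arise from $G=(\mathbb Z/m)^{d+1}$.

### 2.2 Marginal polynomials

A polynomial $F=\sum_i f_iz^i$ acts on sequences by $(Fw)_t=\sum_i f_iw_{t+i}$. It *annihilates $w$ on $[0,T)$* if $(Fw)_t=0$ for $0\le t<T-\deg F$. Every multiple of $F$ then does so too. We identify polynomials with their coefficient vectors, and logarithms are to base 2.

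A monic integer polynomial is *marginal* if each of its roots is zero or a root of unity. The sequences it annihilates come from a linear system of spectral radius at most 1, and may grow polynomially. Every marginal polynomial of degree at most $j$ divides
$$U_j=z^j\prod_{i:\ \varphi(i)\le j}\Phi_i^{\lfloor j/\varphi(i)\rfloor},$$
where $\Phi_i$ is the $i$-th cyclotomic polynomial. Since $\varphi(i)\ge\sqrt{i/2}$, only indices $i\le 2j^2$ occur, and $3j\le\deg U_j\le 3j^3$.

Given a bound $M\le 2^h$, we fix
$$U=U_h,\quad J=13h^3,\quad V=U_J,\quad D=\deg V,\quad N=4D^3,\quad T=40D^4 .$$
The numbers $J,D,N,T$ are polynomial in $h$. Note that $U^2\mid V$ and $V(1)=0$.

### 2.3 The algorithm

**Algorithm 1.** *Input:* $h$ and $s$.

1. Read $3T$ outputs. Use lattice reduction to find a nonzero integer sequence that ridge regression on the outputs fits almost exactly.
2. Form polynomially many guesses, one of which determines the scale approximately. Run steps 3 and 4 for each guess.
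3. Split $u=\lambda+\theta$, where $V\theta=0$ and $\lambda\bmod 1$ can be computed in advance.
4. Predict using a hypothesis for $(\omega,\omega\theta)$. Update it by the ellipsoid method after each mistake.
5. Follow the first guess that has stayed within its time and mistake budgets.

Appendix D.2 adds a background search that keeps the mistake bound finite over an infinite horizon.

## 3 Related work

**Untruncated generators.** Boyar [Boy89a] and Krawczyk [Kra92] predict broad classes of congruential generators with secret parameters. They obtain multiples of the modulus from exact linear dependencies among the states. We use their mistake-bound model, and Appendix B.3 builds on their way of finding the modulus.

**Provable attacks under truncation.** Frieze, Håstad, Kannan, Lagarias and Shamir [FHKLS88] recover the state for most multipliers, given both the multiplier and the modulus. Knuth [Knu85] handles a secret multiplier and a known power-of-two modulus, in time exponential in the number of hidden bits. For a known modulus, Stern [Ste87] proves that some of the output bits can be predicted for most parameters. The closest result with our quantifiers is Boyar's [Boy89b]: all parameters are secret and arbitrary, but only $O(\log\ell)$ bits may be hidden.

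**Heuristic attacks.** Stern's attack with a secret modulus is developed in [JS98, CS05], and extended to higher-order and matrix generators in [SZZ20, Yu22, WD24]. These methods use far fewer outputs than ours, but we know of no worst-case guarantee for them. From Stern we take the use of pigeonhole to produce a short relation, and the balance between its size and the loss in lattice reduction.

**Marginally stable systems.** The plan of proving that a small recurrence exists, and then predicting without identification, comes from [GLSZZ20]. In a discrete group, their volume argument becomes the familiar counting argument for subset sums. We also use a power-sum argument of Dobrowolski [Dob78], and the ellipsoid method as a mistake-bounded learner [MT94].

## 4 Our results

Throughout, $C$ denotes a sufficiently large absolute constant.

**Assumption 4.1.** The predictor is given integers $h\ge2$ and $s\ge1$, and we write $q=2^s$. The generator satisfies:

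- $|G|\le 2^h$;
- $\omega$ is a rational number in $(q/2,q]$ with denominator at most $2^h$.

### 4.1 Secret scale

**Theorem 4.2 (Prediction with all parameters secret).** *Suppose Assumption 4.1 holds and $s\ge C\sqrt{h\log h}$. There is a deterministic predictor that takes $\mathrm{poly}(h,s)$ time per step and makes at most $\mathrm{poly}(h,s)$ mistakes on the infinite sequence $y_0,y_1,\dots$*

Taking $h=(d+1)\ell$ gives the classical case.

**Corollary 4.3.** *Every affine recurrence of order $d$ modulo an $\ell$-bit integer that reveals at least $C\sqrt{d\ell\log(d\ell)}$ leading bits per step can be predicted with $\mathrm{poly}(d,\ell)$ mistakes and time per step. The modulus, coefficients and seed may be secret and arbitrary.*

Thus any fixed fraction of the bits suffices for large $\ell$, even when the order is a small constant times $\ell/\log\ell$.

*Remark.* The mistakes cannot all be confined to a polynomial initial segment: the generators $x_t=0$ and $x_t=t\bmod m$ have the same first $2^{\ell-s}$ outputs. Our polynomials have large degree, and we make no claim about practical parameter sizes.

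The proof also recovers a prime modulus and the recurrence, up to a short list.

**Corollary 4.4 (Parameter recovery).** *In Corollary 4.3, let the modulus $m$ be prime. Suppose that, modulo $m$, the sequence $x$ is a constant plus a nonzero sequence with minimal polynomial $f$. Suppose the roots of $f$ are nonzero and have multiplicative order greater than $2J^2$. Then from $3T$ outputs one can compute, in polynomial time, a list of at most $20h^4$ pairs that contains $(m,f)$.*

For $d=1$ we have $f=z-a$, and the condition excludes only $\mathrm{poly}(\ell)$ multipliers.

### 4.2 Known scale

If the generator reports the leading bits of the fraction $x_t/m$, then $\omega=q$, although $m$ is still secret. Fewer bits now suffice.

**Theorem 4.5 (Normalized outputs).** *Suppose Assumption 4.1 holds with $\omega=q$. Let $2\le\beta\le h$ be an integer, and suppose*
$$s\ge C\Big(\sqrt{h(\log\beta)/\beta}+\log h\Big).$$
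*Then the conclusion of Theorem 4.2 holds, except that one step takes time $2^{O(\beta)}\mathrm{poly}(h,s)$.*

This gives polynomial time with $O(\sqrt{h\log\log h/\log h})$ bits, and time $2^{O(h/\log h)}$ with $O(\log h)$ bits.

## 5 Outlines of main proofs

### 5.1 Small recurrences via doubling

Consider the subset sums of $g,Ag,A^2g,\dots$. Each new state either doubles their number or is a $\{0,\pm1\}$ combination of earlier states. There is room for only $h$ doublings. Applying powers of $A$ carries the resulting combination to all later times. Hence some monic polynomial $R$ with $\|R\|_1\le h+1$ makes $\kappa=Ru$ a sequence of small integers.

### 5.2 Approximate relations have marginally stable errors

Suppose $Pu=k+\eta$ on a long window, with $P$ and $k$ integral and $\eta$ small. Then $R\eta=P\kappa-Rk$ is integral. It is also small, because $R$ has small coefficients, so it vanishes.

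Thus $M\eta$ is a bounded integer sequence satisfying a recurrence over the reals. A finite-window form of Kronecker's theorem shows that a marginal polynomial annihilates it. Applying the known polynomial $U$ therefore gives the exact equation $UPu=Uk$.

### 5.3 Finding the scale

When $\omega$ is secret, we search for a real filter $\pi$ with $\pi y\approx k$. Applying $R$ shows that $\omega\pi$ is close to $\rho P$, where $\rho$ is rational and $P$ is a primitive integer polynomial. The ratios of the coefficients of $\pi$ reveal $P$.

A Smith normal form then gives an integer multiple of $\rho$. A second doubling argument bounds the multiplier by $20h^4$, so we can try every possibility.

### 5.4 Predicting the remainder

The exact equation determines $u$ up to a sequence $\theta$ with $V\theta=0$. Since such sequences grow polynomially, doubling applies a third time and gives them a common recurrence with small coefficients. This lets us follow the wrap-arounds modulo 1 despite truncation. Each mistake then yields a linear inequality for $(\omega,\omega\theta)$, and the ellipsoid method bounds the number of mistakes.

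## 6 Conclusion

Once $C\sqrt{\ell\log\ell}$ leading bits are revealed, no choice of secret modulus, multiplier, increment or seed protects a linear congruential generator from polynomial-time prediction. The proof does not need the relations found by lattice reduction to be exact, because their errors are marginally stable and can be learned online.

## References

- [Boy89a] J. Boyar. Inferring sequences produced by pseudo-random number generators. *J. ACM* 36, 1989.
- [Boy89b] J. Boyar. Inferring sequences produced by a linear congruential generator missing low-order bits. *J. Cryptology* 1, 1989.
- [CS05] S. Contini, I. Shparlinski. On Stern's attack against secret truncated linear congruential generators. *LNCS* 3574, 2005.
- [Dob78] E. Dobrowolski. On the maximal modulus of conjugates of an algebraic integer. *Bull. Acad. Polon. Sci.* 26, 1978.
- [FHKLS88] A. Frieze, J. Håstad, R. Kannan, J. Lagarias, A. Shamir. Reconstructing truncated integer variables satisfying linear congruences. *SIAM J. Comput.* 17, 1988.
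- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [GLSZZ20] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. *COLT*, 2020.
- [HN10] M. van Hoeij, A. Novocin. Gradual sub-lattice reduction and a new complexity for factoring polynomials. *LATIN*, 2010.
- [JS98] A. Joux, J. Stern. Lattice reduction: a toolbox for the cryptanalyst. *J. Cryptology* 11, 1998.
- [KB79] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8, 1979.
- [Knu85] D. Knuth. Deciphering a linear congruential encryption. *IEEE Trans. Inform. Theory* 31, 1985.
- [Kra92] H. Krawczyk. How to predict congruential generators. *J. Algorithms* 13, 1992.
- [LLL82] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
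- [MT94] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
- [MV13] D. Micciancio, P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM J. Comput.* 42, 2013.
- [Sch87] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.* 53, 1987.
- [Ste87] J. Stern. Secret linear congruential generators are not cryptographically secure. *FOCS*, 1987.
- [SZZ20] H.-Y. Sun, X.-Y. Zhu, Q.-X. Zheng. Predicting truncated multiple recursive generators with unknown parameters. *Des. Codes Cryptogr.* 88, 2020.
- [WD24] C. Wang, Z. Dai. Predicting truncated multiple matrix congruential generators with unknown parameters. IACR ePrint 2024/1604.
- [Yu22] H.-B. Yu et al. An improved method for predicting truncated multiple recursive generators with unknown parameters. IACR ePrint 2022/1134.

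## A Small recurrences and marginal sequences

### A.1 Standard algorithms

Hermite and Smith normal forms can be computed in polynomial time, and hence so can integer kernels and solutions of linear congruences [KB79]. The same holds for linear programming and best rational approximation with a bounded denominator [GLS88]. We use two further results.

**LLL reduction** [LLL82, §1]. Given a lattice basis with rational Gram matrix, one can compute in polynomial time a basis $b_1,\dots,b_r$ whose Gram–Schmidt vectors satisfy
$$\|b_i^*\|\le\sqrt2\,\|b_{i+1}^*\|,\qquad \|b_i\|\le 2^{(j-1)/2}\|b_j^*\|\quad(i\le j).$$
The algorithm never increases $\max_i\|b_i^*\|$. Any lattice vector outside the span of $b_1,\dots,b_{i-1}$ has length at least $\min_{j\ge i}\|b_j^*\|$.

**Ellipsoid method** [GLS88, §3.2]. Given $r$ and rationals $0<\varepsilon<1<B$, a deterministic procedure proposes points of $\mathbb Q^r$. After each proposal it receives a rational closed half-space with that point on its boundary. Suppose all these half-spaces contain a common ball of radius $\varepsilon$ lying within distance $B$ of the origin. Then the number of rounds and the bit lengths of the points are $\mathrm{poly}(r,\log(B/\varepsilon))$. Each round takes time polynomial in these quantities and the length of its input.

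### A.2 Doubling

**Lemma A.1.** *Suppose the subset sums of elements $g_0,\dots,g_r$ of an abelian group take fewer than $2^{r+1}$ values. Then some monic polynomial $\sum_i c_iz^i$ of degree at most $r$, with all $c_i\in\{0,\pm1\}$, satisfies $\sum_i c_ig_i=0$.*

*Proof.* Let $\Sigma_t$ be the set of subset sums of $g_0,\dots,g_{t-1}$. Then $|\Sigma_0|=1$ and $\Sigma_{t+1}=\Sigma_t\cup(\Sigma_t+g_t)$. The size cannot double for every $t\le r$. So for some $t$ the two sets meet, which gives $g_t\in\Sigma_t-\Sigma_t$. ∎

Apply this to $g,Ag,\dots,A^hg$, and multiply the resulting polynomial by a power of $z$. We obtain a monic $R$ of degree exactly $h$, with coefficients in $\{0,\pm1\}$, such that $R(A)g=0$. Since $(Ru)_t\equiv\chi(A^tR(A)g)\pmod 1$,
$$\kappa:=Ru\ \text{ is an integer sequence, and }\ |\kappa_t|\le h+1. \tag{1}$$
The polynomial $R$ is used only in the analysis.

Let $\phi_t\in\mathbb Z^D$ be the coefficient vector of $z^t\bmod V$. If $V\theta=0$, then
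$$\theta_t=\langle\phi_t,(\theta_0,\dots,\theta_{D-1})\rangle .$$
Since $V(1)=0$, the entries of $\phi_t$ sum to 1.

**Lemma A.2.** *We have $\|\phi_t\|_1\le(2t+1)^D$. Moreover, one can compute in polynomial time a monic multiple $S\in\mathbb Q[z]$ of $V$ with degree $N$ and $\|S\|_1\le N+1$.*

*Proof.* Let $\nu_1,\dots,\nu_D$ be the roots of $V$, with multiplicity. Newton interpolation gives
$$z^t\bmod V=\sum_{j<D}\mathsf h_{t-j}(\nu_1,\dots,\nu_{j+1})\prod_{i\le j}(z-\nu_i).$$
Here $\mathsf h_{t-j}$ is the complete symmetric polynomial, a sum of $\binom tj$ monomials. As $|\nu_i|\le1$, we get $\|\phi_t\|_1\le\sum_{j<D}\binom tj2^j\le(2t+1)^D$.

The subset sums of $\phi_0,\dots,\phi_N$ therefore have entries bounded by $(N+1)(2N+1)^D$. They take at most $(2N+3)^{D(D+1)}$ values. This is less than $2^{N+1}$, because $D\ge 3J\ge312$ implies $\log(2N+3)\le D$. Lemma A.1, followed by multiplication by a power of $z$, shows that $S$ exists. The conditions on $S$ form a linear program. ∎

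### A.3 Kronecker's theorem on a finite window

**Lemma A.3.** *Let $w_0,\dots,w_{T-1}$ be integers with $|w_t|\le2^{3D}$. Suppose a nonzero $F\in\mathbb Z[z]$ of degree at most $D$ annihilates $w$ on $[0,T)$. Then so does a marginal divisor of $F$.*

*Proof.* Extend $w$ to an infinite rational sequence with $Fw=0$. Let $E\in\mathbb Q[z]$ be its monic minimal polynomial, of degree $r\le D$. Then $E\mid F$, and we show that $E$ is marginal. We may assume $r\ge1$.

Let $H_t=(w_{t+i+j})_{0\le i,j<r}$. A nonzero vector in the kernel of $H_0$ would give a polynomial $E'$ of degree below $r$ such that $E'w$ begins with $r$ zeros. Since $E$ annihilates $E'w$, this would force $E'w=0$, contrary to minimality. So $\Delta=|\det H_0|$ is a positive integer.

We have $H_t=\Omega^tH_0$, where $\Omega$ is the companion matrix of $E$. Take $t=T-2D\ge32D^4$, so that all entries of $H_t$ come from the given window. Then $\Delta\Omega^t=\pm H_t\operatorname{adj}H_0$ is an integer matrix. Its entries and $\Delta$ are at most $(D2^{3D})^D\le 2^{4D^2}/D$ in absolute value. Hence, for every root $\nu$ of $E$,
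$$\Delta\nu^t\ \text{is an algebraic integer},\qquad |\nu|^t\le2^{4D^2}.$$

Suppose $\nu$ is not an algebraic integer. Then some valuation $v$ of $\mathbb Q(\nu)$ above a prime $p$, normalized by $v(p)=1$, has $v(\nu)\le-1/D$. This gives $v(\Delta\nu^t)\le4D^2-t/D<0$, a contradiction. Thus $E\in\mathbb Z[z]$.

We finish with Dobrowolski's argument. The power sums $\sigma_j$ of the roots of $E$ are integers. For $j\le8D^2$ we have $|\nu|^j\le2$, so $|\sigma_j|\le2D$. Choose a prime $p\in(4D,8D]$. For $1\le j\le r$, the congruence $\sigma_{jp}\equiv\sigma_j\pmod p$ must then be an equality. By Newton's identities, $\nu\mapsto\nu^p$ permutes the multiset of roots. So each root is zero or a root of unity. ∎

### A.4 Approximate relations

**Definition A.4.** A *relation* is a triple $(\rho,P,k)$ such that $U$ annihilates $\rho Pu-k$ on $[0,T)$. Here $\rho$ is a positive rational, $P\in\mathbb Z[z]$ is nonzero of degree at most $h$, and $k$ is an integer sequence.

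**Lemma A.5.** *Let $\rho,P,k$ be of these types, let $\rho_2$ be the denominator of $\rho$, and let $T'\ge T$. Suppose*
$$|\rho(Pu)_t-k_t|<\frac1{\rho_2(h+1)}\qquad(0\le t<T').$$
*Then $(Rk)_t=\rho(P\kappa)_t$ for $t<T'-h$, and $(\rho,P,k)$ is a relation.*

*Proof.* Put $\eta=\rho Pu-k$. By (1), $\rho_2R\eta=\rho_2\rho P\kappa-\rho_2Rk$ is integral. For $t<T'-h$ its absolute value is below 1, so it vanishes. This is the first claim.

The sequence $\rho_2M\eta$ is integral, bounded by $2^h$, and annihilated by $R$ on $[0,T)$. By Lemma A.3, a marginal divisor of $R$ annihilates it there. That divisor divides $U$. ∎

## B Finding a relation when the scale is secret

Call the generator *degenerate* if some nonzero $F\in\mathbb Z[z]$ of degree at most $J$ satisfies $(Fu)_t=0$ for all $0\le t<T$. Call an estimate $\hat\omega$ *accurate* if $|\hat\omega-\omega|\le\sqrt q$.

**Proposition B.1.** *Under the hypotheses of Theorem 4.2, suppose the generator is not degenerate. From $y_0,\dots,y_{3T-1}$ one can compute, in polynomial time, $P$, $k$ and a list of $20h^4$ pairs $(\rho,\hat\omega)$. For at least one pair, $(\rho,P,k)$ is a relation and $\hat\omega$ is accurate.*

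For the proof, set
$$n=\Big\lceil\sqrt{h/\log h}\,\Big\rceil\le h,\qquad X=\max\big\{2^{\lceil h/n\rceil},\ (n(h+1))^n,\ T\big\}.$$
Then $\log X=O(\sqrt{h\log h})$. We choose $C$ so that $q\ge X^{18}$.

### B.1 Lattice reduction on the ridge regression loss

Let $Y$ be the $2T\times n$ matrix with entries $y_{t+i}$, for $0\le t<2T$ and $0\le i<n$. Give $\mathbb Z^{2T}$ the Euclidean norm defined by
$$\|k\|_Y^2=\min_{\pi\in\mathbb R^n}\big(\|\pi\|_2^2+\|k-Y\pi\|_2^2\big)=k^\top(I+YY^\top)^{-1}k .$$

This lattice has a short vector. More than $2^h$ polynomials of degree below $n$ have all coefficients in $\{0,\dots,\lfloor2^{h/n}\rfloor\}$. By pigeonhole, there is a nonzero $P^*\in\mathbb Z[z]$ with
$$\deg P^*<n,\qquad\|P^*\|_\infty\le2^{h/n},\qquad P^*(A)g=0. \tag{2}$$
The vector $k^*=((P^*u)_t)_{t<2T}$ is integral, and it is nonzero by nondegeneracy. Taking $\pi=P^*/\omega$ and using $|\omega u_t-y_t|\le1$ gives
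$$\|k^*\|_Y\le\frac{2X}q\sqrt{n+2Tn^2}\le \frac{X^2}q .$$

Run LLL from the standard basis. Although the rank is $2T$, we claim that it loses only a factor $2^{2n}$. Since $\|k\|_Y\le\|k\|_2$, all Gram–Schmidt lengths are at most 1 at the start, and hence at the end. By Hadamard's inequality, their product is
$$\det(I_n+Y^\top Y)^{-1/2}\ge(1+2Tq^2)^{-n/2}\ge q^{-2n}.$$

Some index $i$ has $\|b_i^*\|_Y\le X^2/q$. If $i>4n$, then each of $b^*_{i-4n},\dots,b_i^*$ has length at most $2^{2n}X^2/q\le q^{-1/2}$. The product of all the lengths would then be below $q^{-2n}$. So $i\le4n$, and $\|b_1\|_Y\le 2^{2n}X^2/q\le X^4/q$.

Let $k=b_1\ne0$, and compute its ridge minimizer $\pi\in\mathbb Q^n$. The unknown vector $\psi=\omega\pi$ satisfies
$$\|\psi\|_\infty\le X^4,\qquad|(\psi u)_t-k_t|\le (n+1)X^4/q\quad(t<2T). \tag{3}$$

### B.2 Rounding the filter

Applying $R$ to (3) gives $|(\psi\kappa)_t-(Rk)_t|\le X^5/q$ for $t<T$.

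By nondegeneracy, the vectors $(\kappa_t,\dots,\kappa_{t+n-1})$ with $t<T$ span $\mathbb Q^n$. Let $K$ be a matrix whose rows are $n$ independent ones. By (1) and the cofactor formula, $|\det K|$ and the absolute row sums of $K^{-1}$ are at most $X$.

Let $\psi^0$ solve $(\psi^0\kappa)_t=(Rk)_t$ at these $n$ times. Then $(\det K)\psi^0$ is integral, and
$$\|\psi-\psi^0\|_\infty\le X^6/q,\qquad|(\psi^0u)_t-k_t|\le X^7/q\quad(t<2T). \tag{4}$$
Since $k\neq0$, we have $\psi^0\ne0$. Write $\psi^0=\rho P$, where $P=\sum_l p_lz^l$ is a primitive integer polynomial and $\rho=\rho_1/\rho_2>0$ is in lowest terms. Then $\rho_2\mid\det K$, so
$$\rho_2\le X,\qquad\rho\ge1/X,\qquad\|P\|_\infty\le2X^5.$$
By (4) and Lemma A.5, $(\rho,P,k)$ is a relation, and
$$(Rk)_t=\rho(P\kappa)_t\qquad(t<2T-h). \tag{5}$$

We now compute $P$ from $\pi$. Choose $i$ maximizing $|\pi_i|$. By (4), $|\psi_i|\ge1/(2X)$. Hence $\psi_i^0$ is nonzero and has the sign of $\pi_i$, and so $|\psi_i^0|\ge1/X$. For every $l$,
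$$\left|\frac{\pi_l}{\pi_i}-\frac{p_l}{p_i}\right|=\frac{\big|(\psi_l/\psi_i)(\psi_i^0-\psi_i)+(\psi_l-\psi_l^0)\big|}{|\psi_i^0|}\le\frac{2X^7}q<\frac1{8X^{10}} .$$
Distinct fractions with denominators at most $2X^5$ differ by at least $1/(4X^{10})$. Best rational approximation therefore recovers every $p_l/p_i$. Primitivity and the sign of $p_i$ then determine $P$.

Knowledge of $\rho$ would also give an accurate scale. Indeed, $\hat\omega=\rho p_i/\pi_i=\omega\psi_i^0/\psi_i$ satisfies $|\hat\omega-\omega|\le2X^7\le\sqrt q$. It remains to list candidates for $\rho$.

### B.3 Bounding the number of candidates by doubling

Let $Z$ be the matrix with rows $(k_t,\dots,k_{t+h})$ for $t<2T-h$. It has full column rank. Otherwise $ZF=0$ for some nonzero integer polynomial $F$ of degree at most $h$. Then (5) would give $(FPRu)_t=0$ for $t<T$, contrary to nondegeneracy.

Compute the largest invariant factor $e$ of $Z$. The Smith normal form shows that:

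- some primitive $F$ of degree at most $h$ has $ZF\equiv0\pmod e$;
- if a primitive $F'$ has $ZF'\equiv0\pmod{e'}$, then $e'\mid e$.

By (5), $ZR\equiv0\pmod{\rho_1}$. As $R$ is monic, $\rho_1\mid e$. Thus $j=e/\rho$ is a positive integer. We prove that $j\le20h^4$.

By Gauss's lemma, $F_1=FP$ is primitive, and its degree is at most $2h$. By (5),
$$(F_1\kappa)_t=\rho^{-1}(RFk)_t\equiv0\pmod j\qquad(t<2T-2h). \tag{6}$$

We first bound $j$ crudely. By nondegeneracy, we can form a nonsingular square matrix $K'$ from rows $(\kappa_t,\dots,\kappa_{t+2h})$ with $t<T$. Since $K'F_1\equiv0\pmod j$ and $F_1$ is primitive, $j$ divides $\det K'$. Hence
$$j\le\big((2h+1)(h+1)\big)^{2h+1}\le2^{6h^2}.$$

Now let $r=12h^3$. Take the additive group of polynomials over $\mathbb Z/j$ of degree at most $r$, and quotient by the products $F_1F_2$ with $\deg F_2\le r-\deg F_1$. Multiplication by a primitive polynomial is injective modulo $j$, again by Gauss's lemma. So the quotient has $j^{\deg F_1}\le2^r$ elements.

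Apply Lemma A.1 to $1,z,\dots,z^r$ in this quotient. It gives a monic $R'$ of degree at most $r$, with coefficients in $\{0,\pm1\}$, that is congruent modulo $j$ to such a product $F_1F_2$. By (6), $j$ divides $(R'\kappa)_t$ for every $t<T$. Since $\deg(R'R)\le J$, nondegeneracy makes one of these integers nonzero. Therefore
$$j\le(r+1)(h+1)\le20h^4 .$$

The list $\rho\in\{e/j:1\le j\le20h^4\}$, with $\hat\omega=\rho p_i/\pi_i$, proves Proposition B.1. ∎

## C Reduction to a marginally stable system

In this appendix we assume only Assumption 4.1 and $q\ge T^2$. The hypotheses of either theorem imply this inequality.

### C.1 Splitting the sequence

**Lemma C.1.** *Suppose we are given a relation, or are told that the generator is degenerate. In polynomial time we can compute an integer $\mu\ge1$ and numbers $\lambda_0,\dots,\lambda_{T-1}\in\mu^{-1}\mathbb Z$ such that $V$ annihilates $u-\lambda$ on $[0,T)$. They satisfy $\mu\le 2^{2D}$ and $|\lambda_t|\le2^{2D}$.*

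*Proof.* In the degenerate case, apply Lemma A.3 to $Mu$. A marginal polynomial of degree at most $J$ annihilates $u$ on $[0,T)$, so $V$ does too. Take $\mu=1$ and $\lambda_t=0$.

Given a relation, put $Q=UP$, which has degree at most $D$. Consider the lattice
$$\Gamma=\big\{(\mu,w)\in\mathbb Z\times\mathbb Z^T:\ \rho(Qw)_t=\mu(Uk)_t\ \text{ for }0\le t<T-\deg Q\big\}.$$
A point of $\Gamma$ is determined by $\mu$ and the first $\deg Q$ entries of $w$, so the rank is at most $D+1$. The lattice contains $(M,Mu_0,\dots,Mu_{T-1})$, which has length at most $2^h\sqrt{T+1}$.

Compute an LLL-reduced basis. Let $(\mu,w)$ be its first vector with $\mu\ne0$, with the sign chosen so that $\mu>0$. The vector $(M,Mu)$ lies outside the span of the earlier basis vectors. Hence
$$\|(\mu,w)\|_2\le2^{D/2+h}\sqrt{T+1}\le2^{2D}.$$

Set $\lambda=w/\mu$. The sequence $M\mu(u-\lambda)$ is integral, bounded by $2^{3D}$, and annihilated by $Q$ on $[0,T)$. By Lemma A.3, a marginal divisor of $UP$ annihilates it there. Since $\deg P\le h$, this divisor divides $U^2$, and hence $V$. ∎

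Let $\theta$ be the infinite solution of $V\theta=0$ that agrees with $u-\lambda$ on $[0,T)$. Extend $\lambda$ to all times by $\lambda=u-\theta$. Lemma A.2 gives
$$|\theta_t|,\ |\lambda_t|\le2^{2D+1}(2t+1)^D. \tag{7}$$

### C.2 Following the splitting online

**Lemma C.2.** *All $\lambda_t$ lie in $\mu^{-1}\mathbb Z$. Their residues modulo 1 can be computed successively, in polynomial time per step, without further observations.*

*Proof.* The polynomial $RV$ is monic and integral, of degree $r=h+D\le T/2$. The sequence $RV\lambda=V\kappa$ is integral. Induction gives $\mu\lambda_t\in\mathbb Z$ for all $t$.

Find a monic integer polynomial $W$ of degree $r$ with $(W\lambda)_t\in\mathbb Z$ for $0\le t<r$. This is a known system of linear congruences modulo $\mu$, and $RV$ is a solution. Modulo 1, the sequence $W\lambda$ is annihilated by $RV$ and begins with $r$ zeros. It therefore vanishes identically, so $W$ is a valid recurrence for $\lambda\bmod1$. ∎

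**Lemma C.3.** *Suppose that either*

1. *an accurate $\hat\omega$ is given; or*
2. *the generator is degenerate, the splitting with $\lambda=0$ on $[0,T)$ is used, and a suitable integer $j$ with $1\le|j|\le N+1$ is given.*

*Then, for each $t\ge T$, the number $\lambda_t$ can be computed after seeing $y_t$, in time $\mathrm{poly}(h,s,\log t)$.*

*Proof.* Since $V\mid S$, we have $S\lambda=Su$. Since $S$ is monic, $(S\lambda)_{t-N}$ equals $\lambda_t$ plus a known combination of earlier values.

In case 1, $\hat\omega\ge q/4$, so $|u_i-y_i/\hat\omega|\le8/\sqrt q$ for all $i$. Thus $(Sy)_{t-N}/\hat\omega$ determines $\lambda_t$ to within $8(N+1)/\sqrt q<1/2$. Together with its residue modulo 1, this determines $\lambda_t$ exactly.

In case 2, $\lambda$ is integral. Let $\tau\in[T,\infty]$ be the first time with $\lambda_\tau\ne0$. For $T\le t<\tau$ we have $(Su)_{t-N}=0$, and so $|(Sy)_{t-N}|\le N+1$. If $\tau$ is finite, then $\lambda_\tau=(Su)_{\tau-N}$, which gives
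$$1\le|\lambda_\tau|\le N+1,\qquad|(Sy)_{\tau-N}-\omega\lambda_\tau|\le N+1 .$$
In particular $|(Sy)_{\tau-N}|>N+1$, so we recognize $\tau$ when it arrives. Until then we report $\lambda_t=0$.

The suitable integer is $j=\lambda_\tau$, or any $j$ if $\tau=\infty$. At time $\tau$, the estimate $\hat\omega=(Sy)_{\tau-N}/j$ is accurate, and we continue as in case 1. In both cases, (7) bounds the bit lengths. ∎

## D Proof of Theorem 4.2 (secret scale)

### D.1 A finite horizon

Fix a horizon $T_*$. We first obtain bounds of $\mathrm{poly}(h,s,\log T_*)$ for the mistakes and the time per step up to $T_*$.

Predict arbitrarily for $3T$ steps. Then start one copy of the procedure below for each of the $20h^4$ pairs of Proposition B.1. Also start one for each of the $2(N+1)$ integers in case 2 of Lemma C.3. Whether or not the generator is degenerate, at least one copy has valid input. We analyze that copy.

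For $v=(v_0,\dots,v_D)\in\mathbb R^{D+1}$, define
$$L_t(v)=v_0\lambda_t+\langle\phi_t,(v_1,\dots,v_D)\rangle .$$
The copy holds a rational hypothesis $v$. It predicts $\lfloor L_t(v)\bmod v_0\rfloor$ if $v_0>0$, and 0 otherwise. This uses only $\lambda_t\bmod1$, which Lemma C.2 supplies in advance. The prediction is correct whenever
$$y_t<L_t(v)<y_t+1,\qquad L_t(v)<v_0. \tag{8}$$

Let $\delta=4^{-h}$ and
$$v^*=\big(\omega,\ \omega\theta_0+\delta/2,\ \dots,\ \omega\theta_{D-1}+\delta/2\big).$$
The entries of $\phi_t$ sum to 1, so $L_t(v^*)=\omega u_t+\delta/2$. The denominator of $\omega u_t$ is at most $4^h$, and $u_t\le1-1/M$. Hence
$$y_t\le\omega u_t\le y_t+1-\delta,\qquad\omega u_t\le\omega-\delta .$$
So $v^*$ satisfies (8) with slack at least $\delta/2$ at every time.

By Lemma A.2 and (7), a ball of radius $2^{-\mathrm{poly}(h,\log T_*)}$ about $v^*$ satisfies (8) for all $t\le T_*$. Also $\|v^*\|_2\le2^{\mathrm{poly}(h,s)}$.

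Choose the hypotheses by the ellipsoid method. After a mistake, Lemma C.3 supplies $\lambda_t$, so we can find an inequality in (8) that the hypothesis violates. Its normal is nonzero because $\phi_t\ne0$. The parallel half-space through the hypothesis contains the ball, and we pass it to the ellipsoid method. This gives the claimed bounds for the valid copy.

Run all copies in parallel. Discard any copy that exceeds these time or mistake bounds, or attempts an undefined operation. Always follow the first surviving copy. The valid copy survives and there are polynomially many copies, so the combined bounds are again $\mathrm{poly}(h,s,\log T_*)$.

### D.2 Removing the horizon

A *description* consists of:

- an integer $1\le M'\le2^h$;
- a monic polynomial $R'$ of degree $h$ with coefficients in $\{0,\pm1\}$;
- $h$ initial residues modulo $M'$;
- a scale $\omega'$ allowed by Assumption 4.1.

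It defines $x'_t\in\{0,\dots,M'-1\}$ by $R'x'\equiv0\pmod{M'}$, and it outputs $\lfloor\omega'x'_t/M'\rfloor$. By (1), some description produces $y$. Encode descriptions as strings of $L=\mathrm{poly}(h,s)$ bits.

Divide time into blocks of length $B=2^{h^2+h}$, and put $T_*=2^LB$. Run the predictor of Appendix D.1 with this horizon. During block $i$, also compare the observed outputs with those of the $i$-th string, if it is a description. Repeated squaring gives its state at the start of the block, so this costs polynomial time per step. When a description matches a whole block, switch to it permanently. This happens by time $T_*$.

No mistake follows the switch. The pair consisting of $A^tg$ and the description's state evolves deterministically in a set of size at most $B$. Every pair that occurs after the block has therefore occurred inside it, where the outputs agreed. Since $\log T_*=\mathrm{poly}(h,s)$, Theorem 4.2 follows. ∎

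### D.3 Proof of Corollary 4.4

Modulo $m$, each root of $V$ is zero or has order at most $2J^2$. So $V$ is coprime to $f$. It also annihilates constants, and hence $Vx\bmod m$ has minimal polynomial $f$. In particular, one of its first $h$ terms is nonzero. By the first paragraph of the proof of Lemma C.1, the generator is not degenerate.

For a correct pair in Proposition B.1, Lemma C.1 gives
$$(V\lambda)_t=(Vu)_t=(Vx)_t/m\qquad(0\le t<2h).$$
The least common denominator of these numbers is $m$. The Berlekamp–Massey algorithm, applied to the residues $(Vx)_t\bmod m$, then returns $f$. Run this computation for every pair, discarding runs that fail or exceed the time bound. ∎

## E Alternate approach when the scale is known

We prove Theorem 4.5. The estimate $\hat\omega=q$ is accurate, so by Appendices C and D it suffices to compute one relation.

We use block reduction [Sch87], with the exact lattice algorithms of [MV13] inside each block. In a rational lattice of rank $r$, it deterministically finds a nonzero vector within a factor $\beta^{O(1+r/\beta)}$ of the shortest. Its running time is $2^{O(\beta)}$ times a polynomial in the input length. To keep the rank small, we add constraints one at a time, in the manner of [HN10].

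Set $n=\lceil\sqrt{h\beta/\log\beta}\,\rceil\le h$ and $B_0=2^{h/n}n\sqrt{T+1}$. Let $\gamma$ bound the approximation factor in ranks up to $2n$. The hypothesis on $s$ ensures that
$$q>2n\gamma^2B_0^2,\qquad q\ge T^2 .$$
For $0\le j\le T$, define
$$\Lambda_j=\{(P,\xi)\in\mathbb Z^n\times\mathbb Z^j:\ \xi_t\equiv(Py)_t\pmod q\ \text{ for }t<j\}.$$
Take $P^*$ as in (2), for this value of $n$, and put $\xi^*=P^*(y-qu)$. Then $v_j^*=(P^*,\xi^*_0,\dots,\xi^*_{j-1})$ is a nonzero vector of $\Lambda_j$ of length at most $B_0$.

**Determinants of sublattices.** The lattice $\Lambda_j$ has a basis in which all but $n$ vectors are divisible by $q$. Every minor of order $2n$ of this basis matrix is divisible by $q^n$. By Cauchy–Binet, the same holds for a basis matrix of any sublattice of rank $2n$. Every such sublattice therefore has determinant at least $q^n$.

**Adding one constraint.** We maintain a sublattice $\mathcal L_j\subseteq\Lambda_j$ of rank below $2n$ that contains $v_j^*$, starting from $\mathcal L_0=\mathbb Z^n$. Let $\mathcal L'$ be the preimage of $\mathcal L_j$ in $\Lambda_{j+1}$ under deletion of the last coordinate. It contains $v_{j+1}^*$, its rank is one larger, and $\det\mathcal L'=q\det\mathcal L_j$. If its rank is below $2n$, set $\mathcal L_{j+1}=\mathcal L'$.

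Otherwise its dual has determinant at most $q^{-n}$. By Minkowski's theorem, block reduction finds a nonzero dual vector $w$ with
$$\|w\|_2\le\gamma\sqrt{2n/q}<1/B_0 .$$
We may take $w$ primitive. The integer $\langle w,v^*_{j+1}\rangle$ has absolute value below 1, so it is zero. Set $\mathcal L_{j+1}=\mathcal L'\cap w^\perp$. This lattice has rank $2n-1$ and determinant $\|w\|_2\det\mathcal L'\le\det\mathcal L'$.

In both cases $\det\mathcal L_j\le q^j$ for all $j$. These lattices consist of integer vectors, so keeping their bases LLL-reduced keeps the bit lengths polynomial.

**Extracting the relation.** Block reduction in $\mathcal L_T$ gives a nonzero $(P,\xi)$ of length at most $\gamma B_0<\sqrt{q/(2n)}$. If $P=0$, then $\xi$ is divisible by $q$ and hence zero. So $P\ne0$. The numbers $k_t=((Py)_t-\xi_t)/q$ are integers, and
$$|(Pu)_t-k_t|\le\frac{\|P\|_1+|\xi_t|}q<\sqrt{2/q}<\frac1{h+1}\qquad(t<T).$$
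By Lemma A.5, $(1,P,k)$ is a relation. ∎

## F Open questions

1. *How few bits suffice for an arbitrary modulus?* Given a relation and an accurate scale, our argument needs only $O(\log h)$ bits per step. The remaining cost comes from finding them.
2. *Can the bounds approach those of the heuristic attacks?* Our long initial window comes mainly from handling all marginal polynomials at once.
3. *What if a different block of bits is revealed?* For a secret odd modulus, low-order or middle bits do not approximate the state over the reals, so Appendix B does not apply as written.
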